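# A Short Proof of the Hessian Generalization Bound for Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Keskar, Xiong and Socher (2018) bound the expected loss of a uniformly perturbed model using the Hessian at the solution, its Lipschitz constant, and the sizes of the weights. Their proof passes through a PAC-Bayes theorem, a grid for its free parameter, and a weighted union bound. We prove the same statement, with absolute constant 3, by comparing the integrals of one positive function over two nested boxes and adding a Taylor expansion. The argument uses no relative entropy, no tuning parameter and no union bound. It also covers non-convex losses and larger perturbations.

**Keywords:** generalization, Hessian, flat minima, uniform perturbation.

## 1. Introduction

Neural networks often generalize better when training ends in a flat region of the loss (Hochreiter and Schmidhuber, 1997; Keskar et al., 2017). One explanation is volume: a large region of good parameters is unlikely to arise by chance. Shawe-Taylor and Williamson (1997) made this precise for balls of parameters that fit the data. McAllester (1998) bounded the average loss over a set of hypotheses in terms of its prior mass.

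A second line of work starts from PAC-Bayes theorems for general posteriors. Dziugaite and Roy (2017) optimize such a bound numerically. Wang et al. (2018) choose the perturbation of each weight in closed form from the Hessian, and obtain the theorem studied here. (Wang et al. (2020) is the conference version; our comparisons refer to the 2018 text.) Later Hessian bounds, such as that of Ju et al. (2022), also take a PAC-Bayes theorem as their input. This leads us to ask:

*How much of the PAC-Bayes machinery does the Hessian bound need?*

We show that the volume explanation is enough. The perturbed parameter is uniform on a small box inside a fixed large box, and a positive function has a smaller integral over the small box. For a suitable function of the generalization gap, this observation controls all small boxes at once. The proof is given in three short steps in Appendix A.

## 2. Small Regions vs. Large Regions: A Toy Example

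Cut the parameter interval $[-1,1]$ into $2^n$ equal cells. Let each data point consist of one independent fair bit per cell, and let the loss of a parameter be the bit of its cell. The expected loss is $1/2$ everywhere. With $n$ data points, some cell has empirical loss zero with probability $1-(1-2^{-n})^{2^n}\ge 1-1/e$. That cell is perfectly flat, yet its generalization gap is $1/2$.

A large region cannot easily be this misleading. Give a parameter with gap $t\ge0$ the weight $e^{nt^2}$, and give weight 1 to the others. We will see that the average weight over the interval has expectation at most 2. By convexity, a region that fills a fraction $p$ of the interval and has average gap $t\ge0$ contributes at least $pe^{nt^2}$ to this average. So $nt^2$ can rarely be much larger than $\log(1/p)$, however the region is chosen.

The same reasoning works in general. Section 3 fixes the setting and reviews the existing arguments, and Section 4 gives the smoothness assumption. Section 5 states the theorem, and Section 6 compares the proofs.

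## 3. Background on Generalization

Let $s_1,\dots,s_n$ be i.i.d. labeled examples. Let $l(w,s)\in[0,1]$ be the loss of the parameter $w\in\mathbb R^m$ on the example $s$, jointly measurable in $(w,s)$. The expected loss, the empirical loss and the gap are

$$L(w)=\mathbb E_s\,l(w,s),\qquad \hat L(w)=\frac1n\sum_{j=1}^n l(w,s_j),\qquad \Delta(w)=L(w)-\hat L(w).$$

Unmarked $\mathbb P$ and $\mathbb E$ refer to the draw of the sample.

### 3.1 Hoeffding's Inequality

Our only concentration tool concerns a single parameter $v$, chosen before the data are seen (Hoeffding, 1963):

$$\mathbb P(\Delta(v)>t)\le e^{-2nt^2}\qquad(t\ge0).\tag{1}$$

Its standard proof is recalled in Appendix B.

### 3.2 Two PAC-Bayes Routes

To handle a distribution $q$ chosen after the data are seen, PAC-Bayes arguments fix a prior $\pi$ and use the Donsker–Varadhan inequality

$$\mathbb E_q F\le KL(q\|\pi)+\log\mathbb E_\pi e^F.\tag{2}$$

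Wang et al. (2018) start from the bound obtained with $F=\eta\Delta$. The best $\eta$ depends on the data. Following Seldin et al. (2012), they therefore build a geometric grid, divide the failure probability among its points, round the best $\eta$ to the grid, and absorb the resulting errors.

The *square-root route* takes $F=(2n-1)\max(\Delta,0)^2$ and needs no grid. See Audibert (2010, Appendix B), who follows Seeger (2002), and also McAllester (2003). As stated, it produces a $\log n$ term that Theorem 2 below does not allow. Such terms can be traded for a constant factor (see the discussion in Maurer, 2004), here by replacing $2n-1$ with $n$. Combined with the Taylor estimate of Wang et al., this is the shortest proof of the theorem that we know how to assemble from earlier work. It still rests on (2), which we will not use.

## 4. The Smoothness Assumption

Fix $\gamma,\epsilon>0$. For a solution $w^*$, write

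$$\kappa_i=\gamma|w_i^*|+\epsilon,\qquad \mathrm{Neigh}(w^*)=\{v:\ |v_i-w_i^*|\le\kappa_i\ \text{ for all } i\}.$$

**Definition 1 (Local Hessian Lipschitz).** We call $\hat L$ *$\rho$-Hessian Lipschitz* in $\mathrm{Neigh}(w^*)$ if it is twice differentiable there and

$$\|\nabla^2\hat L(v)-\nabla^2\hat L(v')\|\le\rho\|v-v'\|\qquad\text{for all }v,v'\in\mathrm{Neigh}(w^*).$$

Vectors carry the Euclidean norm and matrices the operator norm. We write $H=\nabla^2\hat L(w^*)$ and $h_i=H_{ii}$.

## 5. Uniform Perturbations

### 5.1 Locally Convex Losses

Wang et al. perturb the $i$-th weight uniformly at the level

$$\sigma_i^*=\min\left(\sqrt{\frac{1}{\sqrt{mn}\,\big(h_i/3+\rho\sqrt m\,\kappa_i/9\big)}},\ \kappa_i\right),\tag{3}$$

where $1/0=\infty$. If $\hat L$ is convex in $\mathrm{Neigh}(w^*)$, then $h_i\ge0$, so dropping either summand in the denominator gives an upper bound on $\sigma_i^*$. Hence $\sigma=\sigma^*$ satisfies

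$$0<\sigma_i\le\kappa_i,\qquad h_i\sigma_i^2\le\frac{3}{\sqrt{mn}},\qquad \rho\sigma_i^3\le\frac{9}{m\sqrt n},\tag{4}$$

where the last inequality uses $\sigma_i^3\le\kappa_i\sigma_i^2$. This is all we need to know about (3). The following is the main theorem of Wang et al. (2018, Section 5.1), with an explicit constant in place of their $O(\cdot)$.

**Theorem 2.** *Fix $\tau_1,\dots,\tau_m>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for all $w^*\in\mathbb R^m$ and $\rho\ge0$ simultaneously. If $|w_i^*|+\kappa_i\le\tau_i$ for all $i$, and $\hat L$ is convex and $\rho$-Hessian Lipschitz in $\mathrm{Neigh}(w^*)$, then*

$$\mathbb E_u[L(w^*+u)]\le\hat L(w^*)+3\sqrt{\frac{m+\sum_i\log\frac{\tau_i}{\sigma_i^*}+\log\frac1\delta}{n}},$$

*where the $u_i\sim U(-\sigma_i^*,\sigma_i^*)$ are independent and $\sigma_i^*$ is given by (3).*

The proof is in Appendix A. Appendix C shows that the method also recovers the explicit inequality at the end of the original proof, with a smaller constant.

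### 5.2 Non-convex Losses

Convexity and formula (3) enter the proof only through (4). The same proof therefore gives more.

**Corollary 3.** *Theorem 2 holds without the convexity assumption when $\sigma^*$ is replaced by any $\sigma$ satisfying (4), simultaneously for all such $\sigma$.*

The largest admissible levels are

$$\bar\sigma_i=\min\left(\Big(\frac{3}{\sqrt{mn}\,\max(h_i,0)}\Big)^{1/2},\ \Big(\frac{9}{\rho m\sqrt n}\Big)^{1/3},\ \kappa_i\right).$$

For example, take a coordinate with $h_i=0$, and keep $\rho>0$, $m$ and $\kappa_i$ fixed. Then $\bar\sigma_i$ decays like $n^{-1/6}$, while $\sigma_i^*$ decays like $n^{-1/4}$.

## 6. On the Simplicity of the Proof

All three arguments use Hoeffding's bound, Markov's inequality and a Taylor expansion. They also all use Jensen's inequality, directly or inside (2). Their remaining ingredients are as follows.

| Ingredient | Wang et al. (2018) | Square-root route | Appendix A |
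|---|---|---|---|
| Relative entropy and inequality (2) | yes | yes | no |
| Grid over $\eta$ and rounding | yes | no | no |
| Weighted union bound | yes | no | no |
| Hölder's inequality for the cubic term | yes | yes | no |
| Integration of a tail bound | no | yes | yes |

The saving over the original proof is the larger one. The saving over the square-root route comes from two observations. First, the inclusion of one box in another replaces both (2) and the computation of the relative entropy. Second, (4) separates the quadratic and cubic terms, so the cubic term can be bounded by the longest side of the box. This separation also yields the larger levels of Section 5.2.

The individual tools are not new, and the square-root route is the closest earlier argument. From it we take the exponential of the squared gap and the integration of its tail (McAllester, 2003; Audibert, 2010). Bounds for averages over sets go back to McAllester (1998). The comparison of integrals can be viewed as the infinite-order case of the Rényi change of measure of Bégin et al. (2016). Inequality (7) below is from Nesterov and Polyak (2006, Lemma 1), and we average it over $u$ as Wang et al. do. We reprove each of these steps where it is used.

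## 7. Conclusion

The Hessian bound of Wang et al. holds whenever one integral over the parameter box is at most $2/\delta$ times the volume of the box. This event involves no solution, no Hessian and no perturbation level, which is why all of them may depend on the data. The Hessian serves only to select a box on which the average empirical loss exceeds its value at the center by at most $2\sqrt{m/n}$.

## Appendix A. Proof of Theorem 2 and Corollary 3

**Proof.** Let $B=\prod_i[-\tau_i,\tau_i]$, and write $|B|$ for its volume. Let $\Phi(t)=\exp\big(n\max(t,0)^2\big)$, a positive convex function.

*Step 1: the event.* For fixed $v$ and $r\ge1$, inequality (1) gives $\mathbb P(\Phi(\Delta(v))>r)\le r^{-2}$. Thus $\mathbb E\,\Phi(\Delta(v))\le1+\int_1^\infty r^{-2}\,dr=2$. Integrate over $v$ and apply Markov's inequality. With probability at least $1-\delta$,

$$\int_B\Phi(\Delta(v))\,dv\le\frac{2|B|}{\delta}.\tag{5}$$

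Fix a sample satisfying (5). Take any $w^*$ and $\rho$ as in the statement, and any $\sigma$ satisfying (4), such as $\sigma^*$ in the convex case. Put $K=\sum_i\log(\tau_i/\sigma_i)\ge0$.

*Step 2: the gap.* The point $w^*+u$ is uniform on a box $Q\subseteq\mathrm{Neigh}(w^*)\subseteq B$ with $|B|/|Q|=e^K$. By Jensen's inequality and (5),

$$\Phi\big(\mathbb E_u\Delta(w^*+u)\big)\le\frac1{|Q|}\int_Q\Phi(\Delta(v))\,dv\le\frac1{|Q|}\int_B\Phi(\Delta(v))\,dv\le\frac{2e^K}{\delta}.$$

Taking logarithms and square roots gives

$$\mathbb E_uL(w^*+u)\le\mathbb E_u\hat L(w^*+u)+\sqrt{\frac{K+\log(2/\delta)}{n}}.\tag{6}$$

*Step 3: the empirical loss.* By Definition 1, the second derivative of $t\mapsto\hat L(w^*+tu)$ on $[0,1]$ is at most $u^THu+t\rho\|u\|^3$. Integrating twice,

$$\hat L(w^*+u)\le\hat L(w^*)+\nabla\hat L(w^*)^Tu+\tfrac12u^THu+\tfrac\rho6\|u\|^3.\tag{7}$$

The $u_i$ are independent with mean zero and variance $\sigma_i^2/3$, and $\|u\|\le\sqrt m\max_i\sigma_i$. So (4) gives

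$$\mathbb E_u\hat L(w^*+u)-\hat L(w^*)\le\frac16\sum_ih_i\sigma_i^2+\frac{m^{3/2}}6\max_i\rho\sigma_i^3\le\Big(\frac36+\frac96\Big)\sqrt{\frac mn}=2\sqrt{\frac mn}.\tag{8}$$

Insert (8) into (6). Since $\log2\le m$, both square roots are at most $\sqrt{(m+K+\log(1/\delta))/n}$, which gives the claim with constant $2+1=3$. ∎

## Appendix B. Proof of Inequality (1)

**Proof.** Let $X=l(v,s)$ and $\psi(\lambda)=\log\mathbb E_s e^{\lambda(L(v)-X)}$. Then $\psi(0)=\psi'(0)=0$. Also $\psi''(\lambda)$ is the variance of $X$ under the law reweighted in proportion to $e^{-\lambda X}$. This is at most $1/4$ because $X\in[0,1]$. Hence $\psi(\lambda)\le\lambda^2/8$, and by independence

$$\mathbb E\,e^{\lambda\sqrt n\,\Delta(v)}=e^{n\psi(\lambda/\sqrt n)}\le e^{\lambda^2/8}\qquad(\lambda\in\mathbb R).\tag{9}$$

Markov's inequality with $\lambda=4t\sqrt n$ gives (1). ∎

## Appendix C. A Lemma about Explicit Constants

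This appendix is not needed for Theorem 2.

**Lemma 4.** *In Theorem 2, with $K=\sum_i\log(\tau_i/\sigma_i^*)$, the conclusion may be replaced by*

$$\mathbb E_u[L(w^*+u)]\le\hat L(w^*)+\frac12\sqrt{\frac mn}+\sqrt{\frac23\cdot\frac{K+\log(2/\delta)}{n}}.$$

The last display in Appendix B of Wang et al. (2018) has this form, with $(1+1/e)^2/2>0.93$ in place of $2/3$ and an extra nonnegative term under the root. So Lemma 4 implies it.

**Proof.** Averaging (9) over a centered Gaussian $\lambda$ of variance 3 gives

$$\mathbb E\,e^{3n\Delta(v)^2/2}\le(1-3/4)^{-1/2}=2.$$

This is a standard estimate (Wainwright, 2019, Theorem 2.6), used for generalization bounds by Hellström and Durisi (2020). Markov's inequality now gives (5) with $\Phi(t)=e^{3nt^2/2}$, and Step 2 gives (6) with $3n/2$ in place of $n$.

In (7), use the estimate $\|u\|^3\le\sqrt m\sum_i|u_i|^3\le\sqrt m\sum_i\kappa_iu_i^2$, which follows from Hölder's inequality as in Wang et al. By (3),

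$$\mathbb E_u\hat L(w^*+u)-\hat L(w^*)\le\frac12\sum_i\Big(\frac{h_i}3+\frac{\rho\sqrt m\,\kappa_i}9\Big)(\sigma_i^*)^2\le\frac12\sqrt{\frac mn}.$$

Adding the two bounds proves the lemma. ∎
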